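# Accelerating ECM beyond Quadratic Likelihoods: Fractional Momentum and the Optimal Global Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic ECME (DECME) accelerates EM by extrapolating from past iterations. Its theory treats the log-likelihood as quadratic and the M-step as complete, and its extension to other EM-type algorithms was left open. We study ECM with $S\ge2$ conditional maximisation steps, for models with normal complete data, log-concave observations and arbitrary convex penalties. A monotone DECME implementation with momentum of fractional order reduces the log-likelihood gap to $O(n^{-(S+3)/(S+1)})$ after $n$ unmodified ECM iterations, from any starting point. It needs no gradient, no tuning and no exact line search. No extrapolation method has a better exponent. We also prove that no reordering or repetition of the E- and CM-steps restores the rate $n^{-2}$ available for EM. This includes the forward–backward sweep, which does restore it for quadratic likelihoods.

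## 1 Introduction

Accelerators of the EM algorithm (Dempster et al., 1977) are most useful when they leave the existing program untouched. Examples include AEM (Jamshidian and Jennrich, 1993), SQUAREM (Varadhan and Roland, 2008) and the DECME implementations of He and Liu (2010). Each moves within the span of the steps already computed. He and Liu showed that DECME_v1 is a conjugate direction method under the quadratic approximation at the maximum likelihood estimate (MLE). They suggested that it should work for other EM-type algorithms, and cautioned that such an analysis says little about distant starting points or inexact line searches.

The first case to consider is ECM (Meng and Rubin, 1993), which splits the M-step into $S$ conditional maximisation (CM) steps. We ask how much extrapolation can gain over ECM when no quadratic approximation is made.

For the convex models studied here, cyclic block updates have a gap of order $n^{-1}$ on bounded level sets (Hong et al., 2017). When $S=1$, extrapolation gives $n^{-2}$ (Nesterov, 1983; Beck and Teboulle, 2009), as it does for two quadratically coupled blocks (Chambolle and Pock, 2015). With more blocks, $n^{-2}$ has been obtained by redesigning the block updates (Fercoq and Richtárik, 2015; Lin et al., 2023), or by a forward–backward sweep when all penalties but one are quadratic (Li et al., 2019). Closest to our question, Bertrand and Massias (2021) extrapolate unmodified coordinate descent sweeps with empirical success, and prove an accelerated rate for the symmetrised sweep on quadratics. We know of no earlier global rate faster than $n^{-1}$ by a power of $n$ for extrapolating the unmodified sweep with general convex penalties.

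We prove three results for $S\ge2$.

1. An explicit DECME implementation has the global rate $n^{-(S+3)/(S+1)}$. The penalties may be non-smooth and the information matrix may be singular.
2. This exponent is optimal among extrapolation methods.
3. For every schedule of E- and CM-steps, the best exponent is strictly below 2. For the forward–backward sweep, our upper limit on the exponent tends to 1 as $S$ grows.

Several ingredients come from elsewhere. Polynomial acceleration for complex spectra is classical (Eiermann et al., 1985), and products of projections are known to have numerical range in a sector (Delyon and Delyon, 1999; Badea and Seifert, 2016). Our algorithm combines Nesterov's averaging with the weights of discrete fractional integration (Lubich, 1986). Its analysis uses frequency-domain positivity, in the spirit of Lessard et al. (2016). Fractional dynamics have been proposed for ordinary gradient methods by, among others, Hai and Rosenfeld (2019) and Ranoto (2025). The lower bounds use the polynomial method (Nemirovsky, 1992) and the construction of convex functions from Gram matrices (Taylor et al., 2017).

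Section 2 describes the models and gives two examples. Section 3 presents the algorithm and its rate. Section 4 gives the lower bounds, and Section 5 closes with some remarks. Proofs are in the Appendix.

## 2 A Class of Models and Two Motivating Examples

### 2.1 The Models

Partition the parameter as $\theta=(\theta^{(1)},\dots,\theta^{(S)})$. Let $X=(X_1,\dots,X_S)$, where each $X_s$ has full column rank; $X$ itself need not. The class $\mathcal M_S$ consists of the penalised log-likelihoods

$$L(\theta)=-f(X\theta)-\sum_{s=1}^S g_s(\theta^{(s)}),$$

where $f$ is convex with 1-Lipschitz gradient and each $g_s$ is proper, closed and convex. Convex constraints are included by allowing $g_s=+\infty$.

One ECM iteration from a point $\xi$ proceeds as follows.

> **E-step:** Set $\theta=\xi$ and compute $\bar Z=X\xi-\nabla f(X\xi)$.
>
> **CM-step $s$, for $s=1,\dots,S$:** Minimise $\frac12\|X\theta-\bar Z\|^2+g_s(\theta^{(s)})$ over $\theta^{(s)}$.

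We write $M(\xi)$ for the result and call $X\theta-\bar Z$ the residual. Unless stated otherwise, $S\ge2$ and

$$m=S+1,\qquad \beta=\frac2m,\qquad \alpha=1+\beta=\frac{S+3}{S+1},\qquad \|\theta\|_X^2=\sum_s\|X_s\theta^{(s)}\|^2 .$$

For complex vectors, $\langle a,b\rangle=a^*b$. A complex parameter space is regarded as a real one with inner product $\operatorname{Re}\langle a,b\rangle$. We put $\omega=e^{2\pi i/m}$.

### 2.2 A Latent Normal Example

Let the complete data be $Z\sim N(X\theta,I)$, and let $p(Y_{obs}\mid Z)$ be bounded and log-concave in $Z$. Write $f(\mu)$ for the negative observed log-likelihood when $Z$ has mean $\mu$. Then

$$\nabla f(\mu)=\mu-E(Z\mid Y_{obs}),\qquad \nabla^2f(\mu)=I-\operatorname{cov}(Z\mid Y_{obs})\preceq I.$$

Also $f$ is convex, since marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $M$ is the usual ECM map.

This covers probit regression with $S$ crossed factors or additive components, under ridge, lasso or shape restrictions. The class also contains censored normal regression with known scale and, after rescaling, the quadratic bound algorithm for logistic regression (Böhning and Lindsay, 1988) with blockwise maximisation.

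### 2.3 A Regression Example with Complex Eigenvalues

The proof of He and Liu (2010, Theorem 3.3) uses the fact that the EM rate matrix is self-adjoint with respect to the observed information. ECM loses this property.

For $0<\tau<1$, let $v_k=(\sqrt{1-\tau},\sqrt\tau\,\omega^k)\in\mathbb C^2$. These vectors appear in Oszmaniec et al. (2024) and are extremal for cyclic products of inner products (Pratapsi et al., 2025). They satisfy $v_m=v_0$ and

$$\langle v_k,v_{k-1}\rangle=u:=1-\tau+\tau\bar\omega .$$

Let $\theta^{(s)}\in\mathbb C$, let $X_s$ be a unit vector orthogonal to $v_s$, and take $g_s=0$. Suppose that $\langle v_0,Z\rangle=0$ is observed and the orthogonal component of $Z$ is missing. Then $f(\mu)=\frac12|\langle v_0,\mu\rangle|^2$.

After the E-step the residual is $cv_0$, where $c=\langle v_0,X\xi\rangle$. CM-step $s$ projects it onto $v_s$, giving $cu^sv_s$. Hence $M(\xi)=\xi+ce$ for a fixed vector $e$. With $\lambda=1-u^m$,

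$$\langle v_0,Xe\rangle=-\lambda,\qquad \|e\|_X^2=1-|u|^{2S}\le 2(1-|u|^m)\le2|\lambda| ,$$

where the formula for the norm follows from Pythagoras' theorem. Therefore, for all $\zeta\in\mathbb C$,

$$M(\zeta e)=(1-\lambda)\zeta e,\qquad L(\zeta e)=-\tfrac12|\lambda\zeta|^2\le-\tfrac14|\lambda|\,\|\zeta e\|_X^2. \tag{1}$$

As $\tau\to0$, we have $\lambda\to0$ and $\arg\lambda\to\pi/2-\pi/m$. So a slow ECM sequence can spiral towards the MLE. The momentum introduced next has the largest order that tolerates this angle.

## 3 The Fractional DECME Algorithm

### 3.1 The Algorithm

Define weights by $(1-x)^{-\beta}=\sum_{j\ge0}b_jx^j$. Thus $b_0=1$ and $b_j=b_{j-1}(j-1+\beta)/j$. Start from any $\tilde\theta_0$ with $L(\tilde\theta_0)$ finite.

> **Fractional DECME: the $t$th iteration**
>
> **Extrapolation step:** Compute
> $$\eta_t=\tilde\theta_0+\frac1{2mt}\sum_{i=1}^{t-1}b_{t-i}\,i^2d_i,\qquad \xi_t=\frac{(t-1)\tilde\theta_{t-1}+2\eta_t}{t+1}.$$
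>
> **ECM step:** Compute $\theta_t=M(\xi_t)$ and $d_t=\theta_t-\xi_t$.
>
> **Dynamic CM-step:** Choose $\tilde\theta_t=\theta_t+a(\theta_t-\tilde\theta_{t-1})$, with $|a|\le1$, such that $L(\tilde\theta_t)\ge\max\{L(\theta_t),L(\tilde\theta_{t-1})\}$.

The last step can use a line search of any accuracy. It is enough to keep the better of $\theta_t$ and $\tilde\theta_{t-1}$. The algorithm requires only the number $S$ and routines for $M$ and $L$.

### 3.2 The Global Rate of Convergence

**Theorem 3.1.** *For every model in $\mathcal M_S$, the sequence $L(\tilde\theta_n)$ is non-decreasing. For every $n\ge1$ and every parameter value $v$,*

$$L(v)-L(\tilde\theta_n)\le\frac{7(S+1)^4\,\|v-\tilde\theta_0\|_X^2}{n^{(S+3)/(S+1)}}.$$

The proof is given in Appendices A and B. Taking $v$ to be a maximiser $\hat\theta$ bounds the log-likelihood gap. The constant does not involve the dimension, the amount of missing information or the penalties.

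The proof has two parts. First, ECM satisfies the basic inequality of a proximal gradient step, with the inner product replaced by a non-symmetric bilinear form. Although $M$ is nonlinear, this form is fixed, and its phase is at most $\pi/2-\pi/m$. Second, summation of order $\beta$ adds a phase of less than $\pi/m$, so the combined form remains positive.

**Corollary 3.2.**

*1.) Suppose that for every $\theta$ with $L(\theta)\ge L(\tilde\theta_0)$ there is a maximiser $\hat\theta$ with $\|\theta-\hat\theta\|_X^2\le\kappa\{L(\hat\theta)-L(\theta)\}$. If the algorithm is restarted every $\lceil(14m^4\kappa)^{(S+1)/(S+3)}\rceil$ iterations, each run at least halves the gap.*

*2.) Consider any ECM algorithm with $S$ parameter blocks, not necessarily in $\mathcal M_S$, with information matrices $I_{com}\succeq I_{obs}\succ0$. Let $D$ and $T$ be the block diagonal and block lower triangular parts of $I_{com}$, the latter including the diagonal. Assume the usual expansions (see Meng, 1994)*

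$$L(\hat\theta+h)=L(\hat\theta)-\tfrac12h'I_{obs}h+o(\|h\|^2),\qquad M(\hat\theta+h)=\hat\theta+h-T^{-1}I_{obs}h+o(\|h\|).$$

*Let $\kappa$ be twice the largest eigenvalue of $I_{obs}^{-1}D$. For fixed $n$, as $\tilde\theta_0\to\hat\theta$, the first $n$ iterations multiply the gap by at most $7m^4\kappa n^{-\alpha}+o(1)$.*

## 4 The Limits of Extrapolation

### 4.1 The Exponent Is Optimal

An *extrapolation method* for a map $M$ evaluates it at points

$$\xi_t\in\tilde\theta_0+\operatorname{span}\{d_1,\dots,d_{t-1}\},\qquad d_t=M(\xi_t)-\xi_t.$$

After $n$ evaluations it returns $\tilde\theta_n\in\tilde\theta_0+\operatorname{span}\{d_1,\dots,d_n\}$. The real coefficients may be chosen with full knowledge of the model. The definition includes successive overrelaxation, DECME_v1–v3, AEM, SQUAREM, Anderson acceleration and Fractional DECME. It even allows exact maximisation of $L$ over the span of all past steps.

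**Theorem 4.1.** *For each $S\ge2$ there is $c>0$ with the following property. For every $n\ge1$ there are a model in $\mathcal M_S$, a maximiser $\hat\theta$ and a starting point with $\|\tilde\theta_0-\hat\theta\|_X\le1$, such that every extrapolation method for ECM has*

$$L(\hat\theta)-L(\tilde\theta_n)\ge c\,n^{-(S+3)/(S+1)}.$$

The proof, in Appendix C, combines copies of the example in Section 2.3.

### 4.2 No Schedule Restores the Rate of EM

A *schedule* is a finite word in the letters $0,1,\dots,S$ that begins with $0$ and contains every letter. The letter $0$ recomputes $\bar Z$ at the current parameter value, and the letter $s$ performs CM-step $s$. Thus ECM is $(0,1,\dots,S)$, and multicycle ECM is $(0,1,0,2,\dots,0,S)$.

The usual remedy for lack of symmetry is the *symmetric schedule* $(0,1,\dots,S,S-1,\dots,1)$. If $g_1,\dots,g_{S-1}$ are quadratic, its map is a proximal gradient step in a fixed metric, and extrapolation gives $n^{-2}$ (Li et al., 2019). With general convex penalties this remedy fails, and so does every other schedule.

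**Theorem 4.2.** *Let $S\ge2$.*

*1.) For every schedule there are $\gamma<2$ and $c>0$ with the following property. For every $n\ge1$ there are a model in $\mathcal M_S$, a maximiser $\hat\theta$ and a starting point with $\|\tilde\theta_0-\hat\theta\|_X\le1$, such that every extrapolation method for the map of that schedule has*

$$L(\hat\theta)-L(\tilde\theta_n)\ge c\,n^{-\gamma}.$$

*2.) For the symmetric schedule, this holds for every $\gamma>1+\frac4\pi\arctan(S^{-1/2})$.*

The proof is given in Appendix D. It uses penalties built from maxima of quadratic forms, arranged so that different visits to the same block meet different quadratics. The resulting map is exactly linear on an invariant subspace, where it has complex eigenvalues. No quadratic model behaves in this way under the symmetric schedule.

When $S=1$, the map $M$ is a proximal gradient step in the norm $\|\cdot\|_X$, and the method of Beck and Teboulle (2009) applies. Hence **extrapolation of some schedule attains the rate $n^{-2}$ throughout $\mathcal M_S$ if and only if $S=1$.**

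*Table 1. Exponents of the gap under extrapolation.*

| Number of CM-steps $S$ | 1 | 2 | 3 | 9 |
|---|---|---|---|---|
| ECM: exact value | 2 | 5/3 | 3/2 | 6/5 |
| Symmetric schedule: upper limit | 2 | 1.784 | 5/3 | 1.410 |

## 5 Discussion

For ECM, the question of He and Liu (2010) has a two-sided answer. Extrapolation from past iterations does give a provable acceleration, and in $\mathcal M_S$ the guarantee is global and allows inexact line searches. But splitting the M-step lowers the attainable exponent, and rescheduling cannot bring it back to 2. This gives a reason to merge CM-steps where possible before applying an accelerator.

The lower bounds concern methods that treat the iteration as a whole. They do not apply to methods that alter the CM-steps or rescale individual blocks. The global upper bound uses the constancy of the complete-data information; for other models we have only the local statement in Corollary 3.2.

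The constant in Theorem 3.1 has not been optimised, the algorithm stores all steps since the last restart, and we make no claim about CPU time. The exact exponent for schedules with repeated letters remains open.

## Appendix

## A Two Properties of the ECM Iteration

For real or complex vectors, define

$$B(a,b)=\sum_{1\le j\le k\le S}\langle X_ja^{(j)},X_kb^{(k)}\rangle .$$

For real $a$, we have $B(a,a)=\frac12\|a\|_X^2+\frac12\|Xa\|^2$. For real $a$ and $b$, the Cauchy–Schwarz inequality then gives

$$B(a,a)\le\tfrac m2\|a\|_X^2,\qquad B(a,b)\le\sqrt{Sm/2}\,\|a\|_X\|b\|_X\le m\,B(a,a)^{1/2}\|b\|_X. \tag{2}$$

**Lemma A.1.** *For any $\xi$ and $v$, with $\theta=M(\xi)$ and $d=\theta-\xi$,*

$$L(v)\le L(\theta)+B(d,v-\xi)-\tfrac1mB(d,d). \tag{3}$$

*Proof.* Let $p=\nabla f(X\xi)$. The residual after CM-step $k$ is $p+\sum_{j\le k}X_jd^{(j)}$. Optimality in that step means

$$-X_k'\Big(p+\sum_{j\le k}X_jd^{(j)}\Big)\in\partial g_k(\theta^{(k)}).$$

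Adding the subgradient inequalities gives

$$\sum_kg_k(v^{(k)})\ge\sum_kg_k(\theta^{(k)})-p'X(v-\theta)-B(d,v-\theta).$$

Convexity of $f$, followed by the Lipschitz bound on its gradient, gives

$$f(Xv)\ge f(X\xi)+p'X(v-\xi)\ge f(X\theta)+p'X(v-\theta)-\tfrac12\|Xd\|^2.$$

Therefore

$$L(v)\le L(\theta)+B(d,v-\theta)+\tfrac12\|Xd\|^2=L(\theta)+B(d,v-\xi)-\tfrac12\|d\|_X^2.$$

Now apply (2). □

**Lemma A.2.** *For every complex $a$, the number $B(a,a)$ lies in the closed sector $|\arg|\le(1-\beta)\pi/2$.*

*Proof.* Put $p_0=0$ and $p_k=\sum_{j\le k}X_ja^{(j)}$ for $1\le k\le S$. Read indices modulo $m$, and write $p_k=m^{-1/2}\sum_l\omega^{kl}c_l$. Since $p_0=0$,

$$B(a,a)=\sum_{k=0}^{m-1}\langle p_k,p_k-p_{k-1}\rangle=\sum_{l=1}^{m-1}(1-\omega^{-l})\|c_l\|^2.$$

The argument of $1-\omega^{-l}$ is $\pi/2-\pi l/m$, and $\pi/m=\beta\pi/2$. □

## B The Convergence of Fractional DECME: Proof of Theorem 3.1

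**Lemma B.1.** *Let $\rho_1,\dots,\rho_n$ be real vectors, and put $P=\sum_{t\le n}\rho_t/t$. Then*

$$Q:=\sum_{t=1}^n\frac1{t^2}\sum_{i=1}^tb_{t-i}B(\rho_t,\rho_i)\ \ge\ \frac\beta{14}\,n^{\beta-1}B(P,P).$$

*Proof.* Set $\rho_t=0$ for $t>n$. Put $P_t=\sum_{i\le t}\rho_i$ and $R(x)=\sum_t\rho_tx^t$.

Let $|x|=r<1$ and $\psi=\arg(1-x)$, so that $|\psi|<\pi/2$. By Lemma A.2, the argument of $(1-x)^{-\beta}B(R,R)$ is at most $\pi/2-\beta(\pi/2-|\psi|)$ in absolute value. Concavity of the sine gives

$$\sin\{\beta(\pi/2-|\psi|)\}\ge\beta\cos\psi\ge\beta\,\frac{1-r}{|1-x|}.$$

Using also $|1-x|\ge1-r$, we obtain

$$\operatorname{Re}\{(1-x)^{-\beta}B(R,R)\}\ge\frac{\beta(1-r)\,|B(R,R)|}{|1-x|^{1+\beta}}\ge\beta(1-r)^{2-\beta}\operatorname{Re}B\Big(\frac R{1-x},\frac R{1-x}\Big).$$

Since $R(x)/(1-x)=\sum_tP_tx^t$, averaging over the circle $|x|=r$ yields

$$\sum_tr^{2t}\sum_{i\le t}b_{t-i}B(\rho_t,\rho_i)\ge\beta(1-r)^{2-\beta}\sum_{t\ge1}r^{2t}B(P_t,P_t).$$

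Put $r=e^{-u/2}$ and integrate against $u\,du$ on $(0,\infty)$. This gives

$$Q\ge\beta\sum_{t\ge1}J_tB(P_t,P_t),\qquad J_t=\int_0^\infty ue^{-tu}(1-e^{-u/2})^{2-\beta}\,du. \tag{4}$$

We have $1-e^{-u/2}\ge(u/2)e^{-u/4}$. Log-convexity of $\Gamma$, with $\Gamma(2)=1$ and $\Gamma(3)=2$, gives $\Gamma(4-\beta)\ge2^{2-\beta}$. Hence

$$J_t\ge2^{\beta-2}\Gamma(4-\beta)(t+\tfrac12)^{\beta-4}\ge(t+\tfrac12)^{\beta-4}.$$

Summation by parts gives $P=\sum_{t<n}P_t/\{t(t+1)\}+P_n/n$. Also $P_t=P_n$ for $t\ge n$. As $B(a,a)^{1/2}$ is a norm on real vectors, the triangle and Cauchy–Schwarz inequalities give

$$B(P,P)\le\Bigg\{\sum_{t<n}\frac1{J_tt^2(t+1)^2}+\frac1{n^2\sum_{t\ge n}J_t}\Bigg\}\sum_{t\ge1}J_tB(P_t,P_t).$$

Since $(t+\frac12)^2\le\frac98t(t+1)$ and $\beta\le\frac23$, the first term in braces is at most

$$\frac{81}{64}\cdot\frac{n^{1-\beta}}{1-\beta}\le\frac{243}{64}\,n^{1-\beta}.$$

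Comparison with an integral gives $\sum_{t\ge n}J_t\ge\frac13(3n/2)^{\beta-3}$, so the second term is at most $\frac{81}8n^{1-\beta}$. The total is less than $14n^{1-\beta}$, and (4) completes the proof. □

*Proof of Theorem 3.1.* Monotonicity is part of the Dynamic CM-step. Put $A_t=t(t+1)/2$, so that $A_t=A_{t-1}+t$ and $A_t\xi_t=A_{t-1}\tilde\theta_{t-1}+t\eta_t$.

Apply (3) at $\xi_t$ with comparison points $\tilde\theta_{t-1}$ and $v$, and add with weights $A_{t-1}$ and $t$. Since $L(\tilde\theta_t)\ge L(\theta_t)$ and $A_t\ge t^2/2$,

$$A_{t-1}L(\tilde\theta_{t-1})+tL(v)-A_tL(\tilde\theta_t)\le tB(d_t,v-\eta_t)-\frac{t^2}{2m}B(d_t,d_t).$$

Sum over $t\le n$, substitute the definition of $\eta_t$, and put $\rho_t=t^2d_t$. In the notation of Lemma B.1,

$$A_n\{L(v)-L(\tilde\theta_n)\}\le B(P,v-\tilde\theta_0)-\frac Q{2m}.$$

Write $x=B(P,P)^{1/2}$. By (2) and Lemma B.1, the right-hand side is at most

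$$m\|v-\tilde\theta_0\|_X\,x-\frac{n^{\beta-1}}{14m^2}\,x^2\le\frac72\,m^4n^{1-\beta}\|v-\tilde\theta_0\|_X^2.$$

Dividing by $A_n\ge n^2/2$ proves the theorem. □

*Proof of Corollary 3.2.* Conclusion 1 follows by applying the theorem to each run.

For conclusion 2, take $\hat\theta=0$. The quadratic expansion of $L$ and the linearisation of $M$ form a model in $\mathcal M_S$, with $X=I_{com}^{1/2}$, $g_s=0$ and $f(\mu)=\frac12\mu'X^{-1}I_{obs}X^{-1}\mu$. Put $\delta=\|\tilde\theta_0\|$. Because $|a|\le1$ in the Dynamic CM-step, all points in the first $n$ iterations are $O(\delta)$. At these points (3) holds for the true $L$ and $M$ with an error $o(\delta^2)$. The preceding proof therefore holds with an error $o(\delta^2)$. Finally,

$$\|\tilde\theta_0\|_X^2=\tilde\theta_0'D\tilde\theta_0\le\{\kappa+o(1)\}\{L(0)-L(\tilde\theta_0)\},$$

and the gap $L(0)-L(\tilde\theta_0)$ is of exact order $\delta^2$. □

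## C The Optimality of the Exponent: Proof of Theorem 4.1

Write $\Sigma(\varphi,r)=\{\lambda:|\lambda|\le r,\ |\arg\lambda|\le\varphi\}$, including $0$. The first lemma is Markov's inequality at a corner, due to Szegő (1925). We include a proof.

**Lemma C.1.** *Let $0<\varphi<\pi/2$, $r>0$ and $\gamma=2-2\varphi/\pi$. There is $C$ such that every polynomial $q$ of degree at most $k$, where $k\ge1$, satisfies*

$$|q'(0)|\le Ck^\gamma\max_{\Sigma(\varphi,r)}|q|.$$

*Proof.* The closed lens $|\arg\{\lambda/(r-\lambda)\}|\le\varphi$ is contained in $\Sigma(\varphi,r)$. The function $\zeta=\{\lambda/(\lambda-r)\}^{1/\gamma}$ maps its exterior conformally onto the right half-plane, sending $\infty$ to $1$. Apply the maximum principle to $q\cdot\{(1-\zeta)/(1+\zeta)\}^k$. Outside the lens,

$$|q(\lambda)|\le\Big|\frac{1+\zeta}{1-\zeta}\Big|^k\max_{\Sigma(\varphi,r)}|q|.$$

On the circle $|\lambda|=(r/2)(2k)^{-\gamma}$ we have $|\zeta|\le1/(2k)$, so the factor is at most $e^2$. Cauchy's estimate on this circle gives the result. □

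Fix a schedule, with map $M$. A *mode* for $\lambda\ne0$, with constant $c_0>0$, consists of a model in $\mathcal M_S$ on a complex parameter space, with $\max L=L(0)=0$, and a vector $e$ with $\|e\|_X=1$, such that

$$M(\zeta e)=(1-\lambda)\zeta e,\qquad L(\zeta e)\le-c_0|\lambda||\zeta|^2\qquad(\zeta\in\mathbb C).$$

Let $\mathcal P_n$ be the set of real polynomials of degree at most $n$ with $p(0)=1$.

**Lemma C.2.** *Let $K\subset\mathbb C$ be compact, and suppose that every non-zero $\lambda\in K$ has a mode with constant $c_0$. Then, for some model in $\mathcal M_S$ with maximiser $0$ and some starting point with $\|\tilde\theta_0\|_X\le1$, every extrapolation method has*

$$L(0)-L(\tilde\theta_n)\ge c_0\,\epsilon_n,\qquad \epsilon_n=\inf_{p\in\mathcal P_n}\max_{\lambda\in K}|\lambda||p(\lambda)|^2.$$

*Proof.* The integral $\int|\lambda||p(\lambda)|^2\,d\pi$ is convex in $p$. It is linear and continuous in $\pi$ on the weakly compact convex set of probability measures on $K$. By the minimax theorem, some $\pi$ makes it at least $\epsilon_n$ for all $p\in\mathcal P_n$. Only finitely many moments of $\pi$ are involved, so Carathéodory's theorem lets us take finitely many atoms $\lambda_i$, with masses $\pi_i$. Discard any atom at $0$.

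Take the direct sum of the corresponding models and start at $\tilde\theta_0=(\sqrt{\pi_i}\,e_i)_i$. At a point $(p(\lambda_i)\sqrt{\pi_i}\,e_i)_i$, the step is $(-\lambda_ip(\lambda_i)\sqrt{\pi_i}\,e_i)_i$. By induction, every point available after $n$ evaluations has this form with $p\in\mathcal P_n$. Its gap is at least $c_0\sum_i\pi_i|\lambda_i||p(\lambda_i)|^2\ge c_0\epsilon_n$. □

*Proof of Theorem 4.1.* Let $\Pi$ be the filled regular polygon with vertices $1,\omega,\dots,\omega^{m-1}$, and let $K=\{1-u^m:u\in\partial\Pi\}$. All edges of $\Pi$ have the same image in $K$. So by (1), every non-zero point of $K$ has a mode with constant $1/4$.

For $p\in\mathcal P_n$, put $q(\lambda)=\lambda p(\lambda)^2$ and $q_1(x)=q(1-(1-x)^m)$. Then $q_1'(0)=m$ and $\deg q_1\le m(2n+1)$. By the maximum principle, $|q_1|\le\max_K|q|$ on $1-\Pi$. This polygon contains $\Sigma(\pi/2-\pi/m,r)$ for small $r$. Lemma C.1 gives $\epsilon_n\ge cn^{-(1+2/m)}$, and Lemma C.2 finishes the proof. □

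## D Arbitrary Schedules: Proof of Theorem 4.2

We reduce the construction of modes to finitely many conditions on a closed polygon of residuals. We then show that these conditions can be met for every schedule.

### D.1 Orbits

Write the schedule as $w(1),\dots,w(\ell)$, and extend it periodically. An immediately repeated step has no effect, and neither has a final E-step. So we may assume $w(j+1)\ne w(j)$ for all $j$. If the word consists of $k$ copies of a shorter word, then $n$ evaluations of its map amount to $kn$ evaluations of the shorter one. So we may also assume that $\ell$ is the least period.

Take every $X_s$ to be the identity on a finite-dimensional complex space, and let

$$f(\mu)=\min_u\{\tfrac12\|\mu+u\|^2+g_0(u)\},$$

with $g_0$ convex. This Moreau envelope is convex and has 1-Lipschitz gradient. Its minimiser $u$ satisfies $\nabla f(\mu)=\mu+u$, so $u=-\bar Z$. Regard $u$ as block $0$. Then each letter $a$, including $0$, minimises

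$$\tfrac12\|u^{(0)}+\dots+u^{(S)}\|^2+\sum_{b=0}^Sg_b(u^{(b)})$$

over block $a$. The residual $s$ is the sum of all blocks, and the updated block is characterised by $-s\in\partial g_a(u^{(a)})$.

For a sequence of vectors $z_0,\dots,z_\ell$, define

$$U_j=\sum_{\substack{1\le i\le j\\ w(i)=w(j)}}(z_i-z_{i-1}),\qquad r_a=\sum_{\substack{1\le i\le\ell\\ w(i)=a}}(z_i-z_{i-1}). \tag{5}$$

If the $z_j$ are successive residuals, then $U_j$ is the displacement of block $w(j)$ up to time $j$, and $r_a$ is the total displacement of block $a$.

An *orbit* is an $\ell$-periodic sequence $(z_j)$, together with real numbers $h_1,\dots,h_\ell$, such that:

- **(O1)** $\langle z_j,r_a\rangle$ has a common value $\chi_a$ for all $j$ with $w(j)=a$;
- **(O2)** $h_i-h_j+\operatorname{Re}\langle z_j,U_i-U_j\rangle\ge0$ for all distinct $i,j\in\{1,\dots,\ell\}$ with $w(i)=w(j)$.

Its *index* is $\chi=\sum_a\chi_a$. The orbit is *strict* if every inequality in (O2) is strict. Note that $\sum_ar_a=0$.

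Orthogonal direct sums of orbits are orbits: the $h_j$, the indices and the left-hand sides of (O2) all add. Rescalings and complex conjugates of orbits are also orbits. We may translate all $z_j$ by a vector $\sigma$, replacing $h_j$ by $h_j-\operatorname{Re}\langle\sigma,U_j\rangle$. This adds $\langle\sigma,r_a\rangle$ to $\chi_a$, and leaves $\chi$ and (O2) unchanged.

For letters $a\ne b$, the *basic orbit* has $z_j=0$ or $1$ according as the latest of these two letters, at or before time $j$, is $a$ or $b$. We take $h_j=-U_j$ if $w(j)=b$, and $h_j=0$ otherwise. Here $\chi=r_b=-r_a>0$, and the other blocks do not move.

### D.2 From Orbits to Modes

**Lemma D.1.** *Suppose there is a strict orbit with $\operatorname{Re}\chi>0$. Then there are $\varphi\in(0,\pi/2)$ and $r,c_0>0$ such that every non-zero $\lambda\in\Sigma(\varphi,r)$ has a mode with constant $c_0$. Any positive $\varphi<|\arg\chi|$ may be used.*

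*Proof.* **Step 1: a non-degenerate orbit.** Add small multiples of the basic orbits for the pairs $(0,a)$, $1\le a\le S$. This makes $r_1,\dots,r_S$ linearly independent and changes $\chi$ arbitrarily little. Translate so that $\chi_a=\chi/m$ for all $a$.

Take new orthonormal vectors $e_j$, indexed modulo $\ell$. Add $\varepsilon\sum_ae_{j(a)}$ to $z_j$, where $j(a)$ is the latest occurrence of $a$ at or before time $j$. This changes neither the $r_a$ nor (O1). For small $\varepsilon>0$, the orbit remains strict.

The vectors $z_0,\dots,z_{\ell-1}$ are now linearly independent. To see this, write a linear relation as

$$cz_0+\sum_{i=1}^\ell c_i(z_i-z_{i-1})=0,\qquad c_\ell=0.$$

The new component of $z_i-z_{i-1}$ is $\varepsilon(e_i-e_{i'})$, where $i'$ is the previous occurrence of $w(i)$. Summing the new coordinates gives $c=0$. The individual new coordinates then show that $c_i$ depends only on $w(i)$. Up to a scalar, the only relation among the $r_a$ is $\sum_ar_a=0$. So all $c_i$ are equal, and hence zero.

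Thus the Gram matrix $G_0$ of $z_0,\dots,z_{\ell-1}$ is positive definite.

**Step 2: a surjective map.** Regard a Hermitian $\ell\times\ell$ matrix $G$ as the formal Gram matrix of vectors $s_0,\dots,s_{\ell-1}$. Put $s_\ell=(1-\lambda)s_0$, and define $U_j$ and $r_a$ by (5) with $s$ in place of $z$. Set

$$\Phi_\lambda(G)=\big(\langle s_j,\ r_{w(j)}-\lambda U_j\rangle\big)_{j=1}^\ell\in\mathbb C^\ell .$$

This map is real-linear in $G$ and continuous in $\lambda$. Every coordinate of $\Phi_0(G_0)$ equals $\chi/m$.

We claim that $\Phi_0$ is onto. Suppose that $\operatorname{Re}\sum_jc_j\Phi_0(G)_j=0$ for all $G$. With indices modulo $\ell$, the sum equals $\sum_{j,i}C_{ji}G_{ji}$, where

$$C_{ji}=c_j\big(1\{w(i)=w(j)\}-1\{w(i+1)=w(j)\}\big).$$

Hence $C_{ji}+\bar C_{ij}=0$. Taking $i=j-1$ gives

$$c_j=-\bar c_{j-1}\,1\{w(j+1)=w(j-1)\}.$$

There are at least three letters, so the indicator vanishes for some $j$. Going once around the cycle shows that every $c_j$ is zero, which proves the claim.

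**Step 3: the penalties.** Let $\lambda\ne0$ be small, with $\arg\lambda$ close to $\arg\chi$. Put

$$\nu_j=\frac{|\chi|}{m|\lambda|}+2h_j>0.$$

Then $\lambda\nu_j$ is close to $\chi/m$. By Step 2, $\Phi_\lambda$ has a uniformly bounded right inverse for small $\lambda$. So there is a positive definite $G$, close to $G_0$, with $\Phi_\lambda(G)=(\lambda\nu_j)_j$.

Take vectors $s_j$ with this Gram matrix, and put

$$y_a=-r_a/\lambda,\qquad u_j=y_{w(j)}+U_j .$$

Then $\langle s_j,u_j\rangle=-\nu_j$. If $i\ne j$ and $w(i)=w(j)$, write $E=\langle s_j,U_i-U_j\rangle$. Since $\langle s_j,u_i\rangle=-\nu_j+E$,

$$\nu_i\nu_j-|\langle s_j,u_i\rangle|^2=2\nu_j(h_i-h_j+\operatorname{Re}E)-|E|^2>0. \tag{6}$$

The inequality holds because the bracket is bounded away from zero by strictness, $E$ is bounded, and $\nu_j$ is large.

Define the convex functions

$$g_a(u)=\max_{j:\,w(j)=a}\frac{|\langle s_j,u\rangle|^2}{2\nu_j},\qquad a=0,\dots,S.$$

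By (6), the term $j=i$ attains the maximum at $u_i$. Its gradient there is $-s_i$, so $-s_i\in\partial g_{w(i)}(u_i)$.

We have $\sum_ay_a=-(s_\ell-s_0)/\lambda=s_0$. Start the blocks at $(y_a)$. By induction, step $j$ moves its block to $u_j$ and leaves the residual $s_j$. At the end, block $a$ equals $y_a+r_a=(1-\lambda)y_a$. The first step overwrites block $0$, so for $y=(y_1,\dots,y_S)$ we have $M(y)=(1-\lambda)y$.

Each $g_a$ satisfies $g_a(\zeta u)=|\zeta|^2g_a(u)$. Hence $M(\zeta y)=(1-\lambda)\zeta y$ and $L(\zeta y)=|\zeta|^2L(y)$ for all $\zeta\in\mathbb C$. Also $\max L=L(0)=0$. Since $w(\ell)\ne0$,

$$-|1-\lambda|^2L(y)\ge g_{w(\ell)}(u_\ell)=\nu_\ell/2 .$$

Now $\nu_\ell$ is of exact order $|\lambda|^{-1}$, while $\|y\|_X^2=O(|\lambda|^{-2})$. So $e=y/\|y\|_X$ gives a mode. The constant is uniform over all small $\lambda$ with argument in an open interval around $\arg\chi$.

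**Step 4: filling the sector.** Steps 2 and 3 apply equally to every convex combination of $G_0$ and its complex conjugate. The corresponding indices are non-zero, and their arguments cover $[-|\arg\chi|,|\arg\chi|]$. By compactness, finitely many of the open intervals from Step 3 cover $[-\varphi,\varphi]$ for some $\varphi$ with $|\arg\chi|<\varphi<\pi/2$. Take the smallest of the corresponding radii and constants. Since Step 1 changed $\chi$ arbitrarily little, both assertions follow. □

### D.3 Existence of Strict Orbits

**Lemma D.2.** *There is a strict orbit with real positive index.*

*Proof.* It suffices to construct, for each pair of distinct $i,j\in\{1,\dots,\ell\}$ with $w(i)=w(j)$, a real orbit in which (O2) is strict for that pair. We then take their direct sum with a large multiple of a basic orbit. The construction passes one bit of information forward from the latest place where the histories of $i$ and $j$ differ.

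Let $k\ge0$ be the largest integer such that $w(i-t)=w(j-t)$ for $0\le t\le k$. It is finite because $\ell$ is the least period. Put $a=w(i-k-1)$ and $b=w(j-k-1)$. These letters differ from each other and from $w(i-k)$.

Define periodic $\{0,1\}$-valued functions of time $x_{k+1},x_k,\dots,x_0$ as follows. The function $x_{k+1}$ is the basic orbit of $(a,b)$. For $t\le k$, say that the letter $w(i-t)$ *owns* $x_t$. At each occurrence of its owner, $x_t$ is overwritten by the current value of $x_{t+1}$; otherwise it is unchanged. Consecutive bits are never updated at the same time. By construction, $x_0=0$ at time $i$ and $x_0=1$ at time $j$.

Let $e_0,\dots,e_{k+1}$ be orthonormal, let $\varepsilon=1/8$, and put

$$v_t=\varepsilon^{k+1-t}(e_t-e_{t+1}),\qquad z=pe_{k+1}+\sum_{t=0}^kx_tv_t .$$

The scalar $p$ changes only at the letters $a$ and $b$, where it is set to $x_{k+1}+\varepsilon x_k$. At those times $\langle z,e_{k+1}\rangle$ equals $0$ and $1$, respectively. The vectors $r_a$ and $r_b$ are multiples of $e_{k+1}$, and the other total displacements vanish. So (O1) holds.

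At all times $|p-x_{k+1}|\le\varepsilon$. Direct calculation gives

$$-\langle z,v_t\rangle=\varepsilon^{2(k-t)+1}(x_{t+1}+\delta_t),\qquad |\delta_t|\le3\varepsilon+\varepsilon^2<\tfrac12 .$$

Put $c_t=\frac12\varepsilon^{2(k-t)+1}$. Just after $x_t$ is overwritten, $c_t+\langle z,v_t\rangle$ is positive if $x_t=0$ and negative if $x_t=1$.

At each time, define $h$ as the sum of $c_tx_t$ over the bits owned by the current letter. If that letter is $b$, subtract the total change in $p$ made by $b$ since time $0$. For two times $i',j'$ with the same letter, the terms involving changes in $p$ cancel from (O2). Its left-hand side is

$$\sum_t\{x_t(i')-x_t(j')\}\{c_t+\langle z_{j'},v_t\rangle\},$$

where the sum is over the bits owned by that letter. Each term is non-negative, and it is positive when the two values of the bit differ. For the pair $i,j$, the term $t=0$ is positive. □

### D.4 Completion of the Proof

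Lemmas D.1 and D.2 supply modes on a sector $\Sigma(\varphi,r)$ with $\varphi>0$. For $p\in\mathcal P_n$, apply Lemma C.1 to $q(\lambda)=\lambda p(\lambda)^2$, which has $q'(0)=1$. This gives $\epsilon_n\ge cn^{-\gamma}$ with $\gamma=2-2\varphi/\pi<2$. Lemma C.2 proves conclusion 1.

For the symmetric schedule, choose $\delta\in\mathbb C$ with $\operatorname{Re}\delta>|\delta|^2$. Define a scalar sequence by

$$z=\begin{cases}0&\text{after the E-step},\\ k\delta&\text{after the forward visit to block }k<S,\\ 1+(k-1)\delta&\text{after the last visit to block }k,\ 1\le k\le S.\end{cases}$$

Each block $k$ with $1\le k<S$ moves by $\delta$ and then by $-\delta$, so $r_k=0$. Blocks $0$ and $S$ are visited once, with $r_0=-1$ and $r_S=1$. Hence (O1) holds, and $\chi=1+(S-1)\bar\delta$.

If $i$ and $j$ are the forward and backward visits to block $k$, the two strict inequalities in (O2) read

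$$k|\delta|^2<h_j-h_i<\operatorname{Re}\delta+(k-1)|\delta|^2.$$

They can be met because $\operatorname{Re}\delta>|\delta|^2$.

As $\delta$ varies, $\chi$ fills the open disc with centre $(S+1)/2$ and radius $(S-1)/2$. Lemma D.1 therefore allows every positive

$$\varphi<\arcsin\frac{S-1}{S+1}=\frac\pi2-2\arctan(S^{-1/2}).$$

Substituting into $\gamma=2-2\varphi/\pi$ proves conclusion 2. □
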